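# Robust Matchings under Preferences: A Proof without Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching is *$d$-robust* if it is stable and no $d$ swaps of adjacent entries in the preference lists can make it unstable. Consider two-sided markets with $n$ agents per side and strict, possibly incomplete lists. Chen, Skowron, and Sorge showed that a $d$-robust matching, if one exists, can be found in $O(n^4)$ time, and one of minimum egalitarian cost in polynomial time. Their proof analyzes the rotation poset. We give short proofs of both results that assume no theory of stable matchings. The first follows from one rule for lowering cutoffs, and a refinement of the rule runs in $O(n^2)$ time for every $d$. The second follows from an explicit linear description of the convex hull of the $d$-robust matchings.

## 1 Introduction

An instance of Stable Marriage [6] consists of two sets of agents, $U$ and $W$, in which everyone strictly ranks some of the agents on the other side. A matching is *stable* if no two agents would both gain by abandoning their assignments for each other. Stability depends on the lists exactly as reported, and one small inaccuracy can destroy it.

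**Robust matchings.** Chen, Skowron, and Sorge [5] measure how much inaccuracy a matching tolerates. A *swap* exchanges two adjacent entries of one list. A matching is *$d$-robust* if it is stable in every profile reachable by at most $d$ swaps in total.

**Example 1.1.** Consider the following lists, with the best entry on the left and indices modulo $3$.

$$
\begin{array}{ll}
u_1\colon w_1\ w_2\ w_3\qquad & w_1\colon u_3\ u_2\ u_1\\
u_2\colon w_2\ w_3\ w_1 & w_2\colon u_1\ u_3\ u_2\\
u_3\colon w_3\ w_1\ w_2 & w_3\colon u_2\ u_1\ u_3
\end{array}
$$

Let $M_1$ match each $u_i$ to $w_i$, and let $M_2$ match each $u_i$ to $w_{i+1}$. Both are stable. One swap at the top of the list of $u_1$ makes $\{u_1,w_2\}$ block $M_1$. In contrast, every pair outside $M_2$ needs two swaps to block $M_2$. So $M_2$ is $1$-robust and $M_1$ is not. ⋄

**Our contributions.** We reprove the main result of [5]: for strict, possibly incomplete lists, robust matchings and socially optimal robust matchings can be found efficiently (Theorems 3.21 and 3.24 of the arXiv version). Table 1 compares the bounds.

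The original proof starts from the correspondence between stable matchings and closed sets of rotations [9]. It represents perturbations by "stable quadruples" and attaches up to two rotations to each quadruple. A seven-part lemma then determines which closed sets survive each perturbation.

Our proof works directly with ranks. Each $w\in W$ keeps an upper bound, called a cutoff, on the rank of her partner in any $d$-robust matching. If a partner exactly at the cutoff would let some pair block after $d$ swaps, we lower the cutoff. When no cutoff can be lowered, either we can read off a $d$-robust matching or a count shows that there is none. This gives the $O(n^4)$ bound (Theorem 3.2). Examining fewer pairs improves it to $O(n^2)$ (Theorem 3.4).

For the egalitarian cost, we shift the terms of the classical stability inequalities and show that the classical rounding respects the shifted inequalities (Theorem 3.6). The only outside result used in any proof is that linear programs can be solved in polynomial time. We do not address the hardness results of [5] on ties and near stability.

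| Goal | Chen et al. [5] | This paper |
|---|---|---|
| Any $d$-robust matching | $O(n^4)$ | $O(n^2)$ [Thm 3.4] |
| A perfect one | polynomial | $O(n^2)$ [Thm 3.4] |
| One of minimum egalitarian cost | polynomial | polynomial [Thm 3.6] |

*Table 1: Running times for strict, possibly incomplete lists, $n$ agents per side, and $d$ part of the input. Each algorithm also detects when no solution exists.*

**Related work.** We first discuss robustness. The proof in [5] is partly inspired by the rotation-based approach of Mai and Vazirani [14]. It is the only earlier proof known to us, and it is the one cited in recent work [7, 15]. The swap count in our Lemma 2.2 is implicit in [5], and Boehmer and Boehmer [4, Observation 1] use it to test a given matching. Gangam et al. [7] study matchings that are stable in two given profiles. They obtain proposal algorithms and an integral polytope when one of the sides has at most one agent whose list changes. They also show that integrality can fail when two agents on each side change.

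Our algorithm is a form of deferred acceptance [6]. Describing stable matchings by thresholds is a known idea; see Adachi [1] and Azevedo and Leshno [2]. Discarding pairs that belong to no solution is the method of Irving's algorithm for super-stability [12], and Garg [8] develops such monotone searches in general. Tracking the first two surviving entries of each list, as we do in Section 3.2, is familiar from Irving's roommates algorithm [11].

Finally, our linear program extends the stable matching polytope of Vande Vate [19] and Rothblum [17]. The tightness property that we reprove in Lemma 3.5 is from Roth, Rothblum, and Vande Vate [16], and the interval rounding is due to Teo and Sethuraman [18]. Hu and Garg [10] describe the related polytope of super-stable matchings. What we add is the cutoff rule for $d$-robustness, its quadratic implementation, and the shifted inequalities. For general background, see [3, 9].

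## 2 Basic Definitions and Notations

Let $U$ and $W$ be disjoint sets of $n$ agents each. A *profile* gives each agent $x$ a strictly ordered list of $\ell(x)$ agents from the other side. The *rank* $\mathrm{rk}_x(y)\in\{0,\dots,\ell(x)-1\}$ counts the entries ahead of $y$ in this list. Let $E$ be the set of pairs whose two agents list each other. Whenever we write a pair as $\{u,w\}$, we mean $u\in U$ and $w\in W$. We write $a^+=\max(a,0)$.

**Blocking pairs and stable matchings.** A *matching* is a set $M\subseteq E$ of disjoint pairs. Let $r_M(x)$ be the rank that $x$ gives to its partner in $M$, and let $r_M(x)=\ell(x)$ if $x$ has no partner. A pair $\{u,w\}\in E\setminus M$ *blocks* $M$ if $\mathrm{rk}_u(w)<r_M(u)$ and $\mathrm{rk}_w(u)<r_M(w)$. A matching is *stable* if no pair blocks it, and *perfect* if it has $n$ pairs. Its *egalitarian cost* is $\eta(M)=\sum_{x\in U\cup W}r_M(x)$.

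### 2.1 Robustness

The *swap distance* between two orderings of the same list is the number of pairs of entries that they order differently. For two profiles in which each agent lists the same set of agents, it is the sum of these distances over all agents.

**Definition 2.1** ([5])**.** Let $d\ge0$ be an integer. A matching is *$d$-robust* for a profile $P$ if it is stable in every profile at swap distance at most $d$ from $P$.

> **Robust Matching**
> *Input:* A profile with strict, possibly incomplete lists and $n$ agents per side, and an integer $d\ge0$.
> *Task:* Find a $d$-robust matching, or report that there is none.

All ranks below refer to the input profile.

### 2.2 Robustness in Terms of Ranks

For a pair $e=\{u,w\}\in E$ and a function $t\colon U\cup W\to\mathbb Z$, put

$$
c(e,t)=\bigl(\mathrm{rk}_u(w)-t(u)\bigr)^+ +\bigl(\mathrm{rk}_w(u)-t(w)\bigr)^+ .
$$

Increasing $t(u)$ or $t(w)$ never increases $c(e,t)$.

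**Lemma 2.2.** *A matching $M$ is $d$-robust if and only if $c(e,r_M)>d$ for every $e\in E\setminus M$.*

*Proof.* Fix $e=\{u,w\}\in E\setminus M$ and let $k=(\mathrm{rk}_u(w)-r_M(u))^+$. We claim that exactly $k$ swaps are needed to make $u$ prefer $w$ to his assignment in $M$. If $k=0$, he does so already, since $w$ is not his partner. Otherwise his partner $y$ stands $k$ places ahead of $w$, and moving $w$ forward $k$ places suffices. Conversely, any list with $w$ ahead of $y$ reverses the pair $\{w,y\}$. It also reverses $\{v,w\}$ or $\{v,y\}$ for each of the $k-1$ agents $v$ between them. This proves the claim.

The same holds in the list of $w$. Hence $c(e,r_M)$ is the least swap distance to a profile in which $e$ blocks $M$. ∎

Since $c(e,r_M)<2n$, replacing $d$ by $\min(d,2n)$ does not change which matchings are $d$-robust. We therefore assume $d\le 2n$.

## 3 Polynomial-Time Algorithms for Robust Matchings

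Section 3.1 proves the $O(n^4)$ bound and Section 3.3 treats the egalitarian cost. These two subsections are independent, and together they give the results of [5] listed in Table 1. Section 3.2 is needed only for the faster running time.

### 3.1 Lowering Cutoffs

The algorithm stores an integer *cutoff* $t(w)$ for each $w\in W$. The cutoffs determine the following.

- A pair $\{u,w\}\in E$ is *live* if $\mathrm{rk}_w(u)\le t(w)$.
- For $u\in U$, the value $t(u)$ is the least rank $\mathrm{rk}_u(w)$ of a live pair $\{u,w\}$. If $u$ has no live pair, then $t(u)=\ell(u)$.
- A pair $e=\{u,w\}\in E$, live or not, is *critical* if $\mathrm{rk}_w(u)\ne t(w)$ and $c(e,t)\le d$.

> **Algorithm 1: Computing a $d$-robust matching.**
> 1. Set $t(w)\leftarrow\ell(w)$ for all $w\in W$.
> 2. While there is a critical pair $\{u,w\}$, decrease $t(w)$ by one. Return $\bot$ if a cutoff becomes negative.
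> 3. Let $M=\{\{u,w\}\in E\mid \mathrm{rk}_u(w)=t(u)\}$.
> 4. If some $w\in W$ with $t(w)<\ell(w)$ is in no pair of $M$, return $\bot$. Otherwise return $M$.

**Lemma 3.1.** *Let $N$ be a $d$-robust matching. Throughout the algorithm, $r_N(w)\le t(w)$ for all $w\in W$, and $r_N(u)\ge t(u)$ for all $u\in U$.*

*Proof.* The inequalities for $W$ make every pair of $N$ live, so they imply those for $U$. They hold after line 1.

Suppose that they hold when a critical pair $e=\{u,w\}$ is chosen. If $r_N(w)=t(w)$, then $e\notin N$, because $\mathrm{rk}_w(u)\neq t(w)$. Moreover, $r_N(u)\ge t(u)$ gives $c(e,r_N)\le c(e,t)\le d$. This contradicts Lemma 2.2. So $r_N(w)\le t(w)-1$, and the decrease preserves the inequalities. ∎

**Theorem 3.2.** *Algorithm 1 solves Robust Matching in $O(n^4)$ time. If a perfect $d$-robust matching exists, then the algorithm returns one.*

*Proof.* A negative cutoff rules out a $d$-robust matching by Lemma 3.1. So assume that line 3 is reached.

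*The set $M$ is a matching.* Each $e=\{u,w\}\in M$ is the best live pair of $u$, so $c(e,t)=0$. As $e$ is not critical, $\mathrm{rk}_w(u)=t(w)$. Hence no agent lies in two pairs of $M$. We also see that $r_M(u)=t(u)$ for all $u\in U$, and that $r_M(w)=t(w)<\ell(w)$ for all matched $w\in W$.

*If line 4 returns $M$, then $M$ is $d$-robust.* In this case every unmatched $w$ has $t(w)=\ell(w)$, so $r_M=t$. Each pair $e=\{u,w\}\in E\setminus M$ thus has $\mathrm{rk}_w(u)\ne t(w)$. As $e$ is not critical, $c(e,r_M)>d$, and Lemma 2.2 applies.

*If line 4 returns $\bot$, then no matching is $d$-robust.* By Lemma 3.1, a $d$-robust matching $N$ matches every $w$ with $t(w)<\ell(w)$, and it matches $u$ only if $t(u)<\ell(u)$. Therefore

$$
|N|\;\ge\;|\{w\in W\mid t(w)<\ell(w)\}|\;\ge\;|M|\;=\;|\{u\in U\mid t(u)<\ell(u)\}|\;\ge\;|N|.
$$

Line 4 returns $\bot$ only if the second inequality is strict, which is impossible when $N$ exists. The chain also gives $|M|=|N|$, which proves the claim about perfect matchings.

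Finally, the cutoffs initially sum to at most $n^2$, so line 2 makes at most $n^2+1$ decreases. Recomputing the values $t(u)$ and finding a critical pair takes $O(n^2)$ time per decrease. ∎

**Example 3.3.** Take the profile of Example 1.1 and $d=1$. The cutoffs start at $3$. The pair $\{u_i,w_{i+1}\}$ is critical as long as $t(w_{i+1})>0$, so these pairs bring all cutoffs down to $0$. Now $t(u_i)=1$ for all $i$, and each of the other six pairs has $c(e,t)=2$. The algorithm returns $M_2$. For $d=2$ those six pairs are critical, and the algorithm returns $\bot$. ⋄

### 3.2 A Quadratic Running Time

Let $s(u)$ be the rank, in the list of $u\in U$, of his second-best live pair. Put $s(u)=\ell(u)$ if he has fewer than two live pairs. Call $\{u,w\}\in E$ *visible* if $\mathrm{rk}_u(w)\le s(u)$. Both $t(u)$ and $s(u)$ can only increase, so a visible pair stays visible.

**Theorem 3.4.** *If line 2 of Algorithm 1 considers only visible critical pairs, then the algorithm is still correct and can be implemented in $O(n^2)$ time, for every $d$. It returns a perfect $d$-robust matching whenever one exists.*

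*Proof.* Lemma 3.1 is unaffected. The proof of Theorem 3.2 uses the absence of critical pairs twice. The first use concerns pairs of $M$, which are visible.

For the second use, suppose that line 4 returns $M$, so that $r_M=t$. Suppose also that some invisible pair $e=\{u,w\}$ is critical. Then the second-best live pair $e'=\{u,w'\}$ of $u$ exists and precedes $e$ in his list. It is visible and lies outside $M$, so $\mathrm{rk}_{w'}(u)\ne r_M(w')=t(w')$. Furthermore,

$$
c(e',t)=\mathrm{rk}_u(w')-t(u)\le \mathrm{rk}_u(w)-t(u)\le c(e,t)\le d .
$$

So $e'$ is a visible critical pair, a contradiction. This proves correctness.

For the implementation, precompute all ranks and keep a stack of pairs. While the stack is nonempty, inspect its top pair $\{u,w\}$. Decrease $t(w)$ if the pair is critical, and pop it otherwise. Push a pair $\{u,w\}$ whenever

1. it becomes visible, or is visible at the start;
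2. it is visible and ceases to be live; or
3. it is visible and $(\mathrm{rk}_u(w)-t(u))^+$ decreases.

A visible pair can become critical in only two ways. Either $t(w)$ drops from the value $\mathrm{rk}_w(u)$, which is event 2, or $c(e,t)$ decreases, which requires event 3. So the stack always contains all visible critical pairs.

Events 1 and 2 occur at most once per pair. So does event 3: when $t(u)$ changes, it jumps to the previous value of $s(u)$, and the term becomes zero for good for all pairs of $u$ that were visible. There are thus at most $3n^2$ pushes, and at most $n^2+1$ decreases.

Each decrease makes at most one pair cease to be live. We update $t$ and $s$ for the $U$-agent of that pair by moving forward in his list. The pairs that these two pointers pass or reach are the ones subject to events 3 and 1, respectively. Each pointer moves at most $n$ places in total, so the running time is $O(n^2)$. ∎

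### 3.3 Socially Optimal Robust Matchings

Let $E_x$ be the set of pairs in $E$ that contain agent $x$. For $e=\{x,y\}\in E$ and $i\ge0$, let

$$
B_x^i(e)=\{\{x,y'\}\in E\mid \mathrm{rk}_x(y')<\mathrm{rk}_x(y)-i\}
$$

be the set of pairs that $x$ ranks more than $i$ places ahead of $e$. A matching $M$ is disjoint from $B_x^i(e)$ exactly when $(\mathrm{rk}_x(y)-r_M(x))^+\le i$. By Lemma 2.2, therefore, $M$ is $d$-robust if and only if

$$
M\text{ meets }B_u^i(e)\cup\{e\}\cup B_w^{d-i}(e)\quad\text{for all }e=\{u,w\}\in E\text{ and }0\le i\le d. \tag{1}
$$

Writing $z(F)=\sum_{f\in F}z_f$, we obtain the following relaxation in variables $z\in\mathbb R^E$.

$$
\begin{aligned}
z_e&\ge0 &&\text{for } e\in E, &&\text{(LP1)}\\
z(E_x)&\le1 &&\text{for } x\in U\cup W, &&\text{(LP2)}\\
z(B_u^i(e))+z_e+z(B_w^{d-i}(e))&\ge1 &&\text{for } e=\{u,w\}\in E,\ 0\le i\le d. &&\text{(LP3)}
\end{aligned}
$$

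For $d=0$, this is Rothblum's system [17]. Given a feasible $z$ and a pair $e=\{u,w\}\in E$, put

$$
\alpha_e=z(B_u^0(e)),\qquad \beta_e=z(B_w^0(e)),\qquad I_e=[\alpha_e,\alpha_e+z_e)\subseteq[0,1).
$$

**Lemma 3.5.** *If $z$ satisfies (LP1)–(LP3), then $M_\theta=\{e\in E\mid\theta\in I_e\}$ is a $d$-robust matching for every $\theta\in[0,1)$.*

*Proof.* Since $B_x^i(e)\subseteq B_x^0(e)$, constraints (LP1) and (LP3) give $\alpha_e+z_e+\beta_e\ge1$ for all $e$. On the other hand, grouping terms by agents and using (LP2) gives

$$
\sum_{e\in E}z_e(\alpha_e+z_e+\beta_e)=\frac12\sum_{x\in U\cup W}z(E_x)^2\le\frac12\sum_{x\in U\cup W}z(E_x)=\sum_{e\in E}z_e .
$$

Hence $\alpha_e+z_e+\beta_e=1$ whenever $z_e>0$. It follows that $I_e=[1-\beta_e-z_e,\,1-\beta_e)$ for every $e$, both sides being empty if $z_e=0$.

Thus the intervals of an agent in $U$, taken from best pair to worst, lie side by side starting at $0$. Those of an agent in $W$ lie side by side starting at $1$ and going left. In particular, each $M_\theta$ is a matching.

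To check (1), fix $e=\{u,w\}$ and $i$, and let $a=z(B_u^i(e))$ and $b=z(B_w^{d-i}(e))$. The intervals of the pairs in these two sets cover $[0,a)$ and $[1-b,1)$, respectively.

- If $z_e=0$, then (LP3) says $a+b\ge1$, so these two intervals cover $[0,1)$.
- If $z_e>0$, then $1\le a+z_e+b\le\alpha_e+z_e+\beta_e=1$. So $a=\alpha_e$ and $b=\beta_e$, and $I_e=[a,1-b)$ fills the gap.

In both cases every $M_\theta$ meets the set in (1). ∎

**Theorem 3.6.** *For strict, possibly incomplete lists, (LP1)–(LP3) describe the convex hull of the incidence vectors of the $d$-robust matchings. Given rational weights on $E$, one can find a $d$-robust matching of minimum weight, or report that no $d$-robust matching exists, in polynomial time. The same holds for minimum egalitarian cost.*

*Proof.* By (1), the incidence vector of each $d$-robust matching is feasible. Conversely, let $z$ be feasible and choose $\theta\in[0,1)$ uniformly at random. Then $e\in M_\theta$ with probability $z_e$. By Lemma 3.5, $z$ is a convex combination of $d$-robust matchings.

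The system has $O(n^2)$ variables and $O(n^3)$ constraints. In polynomial time we can therefore detect that it is infeasible or find a feasible $z$ of minimum weight [13]. Each $M_\theta$ weighs at least as much as $z$, and the average weight of $M_\theta$ equals that of $z$. Since $M_\theta=M_0$ for all sufficiently small $\theta\ge0$, the matching $M_0$ is optimal. It gives each $u\in U$ his best pair with $z_e>0$, if he has one.

Finally,

$$
\eta(M)=\sum_{x\in U\cup W}\ell(x)+\sum_{\{u,w\}\in M}\bigl(\mathrm{rk}_u(w)-\ell(u)+\mathrm{rk}_w(u)-\ell(w)\bigr),
$$

so minimizing the egalitarian cost is a special case of minimizing a weight. ∎

## 4 Conclusion and Open Questions

With strict lists, a $d$-robust matching can be found by lowering cutoffs, within the same $O(n^2)$ bound as an ordinary stable matching. The reason is a monotonicity property: a pair that threatens a matching becomes no harder to turn into a blocking pair when its $U$-agent gets a worse partner. Optimizing over $d$-robust matchings requires only shifted copies of the usual stability inequalities.

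Both arguments treat the two sides in opposite ways, so they do not apply directly to the Stable Roommates version raised in [5]. It would be interesting to know whether the shifted inequalities are useful there. We also leave open whether a $d$-robust matching of minimum egalitarian cost can always be computed as quickly as in the case $d=0$.
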